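# Sharp limits on making inexact information consistent for nonconvex bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the inexact proximal bundle method of Hare, Sagastizábal and Solodov assumes that a convexification parameter stays bounded. We determine how much subgradient accuracy is lost if this is enforced by correcting the information online. The correction knows the problem constants, must serve arbitrary sequences of points in a ball, and may use extra evaluations whose number does not depend on the dimension. Let $\sigma>0$ and $\theta>0$ bound the errors in values and subgradients. For functions with $L$-Lipschitz gradient, on a ball of radius at least $\sigma/\theta$, the smallest error that a deterministic correction can guarantee in all dimensions is $(4+o(1))\,\theta\ln\kappa/\ln\ln\kappa$ as $\kappa=L\sigma/\theta^2\to\infty$. For nonsmooth convex $G$-Lipschitz functions and any prescribed bound on the parameter, it is exactly $G$, however small $\sigma$ and $\theta$ are. Both lower bounds are proved as bounds on the success probability of randomized corrections with exponentially many evaluations.

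**Keywords** Nonconvex optimization · Bundle method · Inexact oracle · Weak convexity · Lower bound

**Mathematics Subject Classification** 90C26 · 90C60 · 49J52 · 68Q17

## 1 Introduction

Consider the problem

$$\min\{f(x):x\in D\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $D$ is a ball of radius $R$. The function is known through an *oracle*, which returns a value with error at most $\sigma$ and a subgradient with error at most $\theta$.

Hare, Sagastizábal and Solodov [7] show that the redistributed proximal bundle method reaches stationarity in (1) up to $\theta$. Among their hypotheses is that the convexification parameters $\eta^k$ stay bounded. These parameters measure the negative curvature needed to explain the data collected. They are bounded for exact data from a lower-$\mathcal C^2$ function [6]. For inexact data they need not be, as pointed out in [7, Remark 2 and Sect. 6].

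*Example 1 (Inconsistent data)* Let $f\equiv0$ on the real line, and let the oracle always return the value $0$ and the slope $\theta$. Two points at distance $d$ produce a linearization error $-\theta d$. Compensating for it takes a parameter of at least $2\theta/d$.

A natural way to remove the hypothesis is to place a *filter* between the oracle and the method. The filter modifies the data so that they are *consistent*, meaning that a single finite parameter convexifies all of them. The radius $\theta$ in the conclusion of [7] is then replaced by the subgradient error of the modified data.

*Example 2 (A global surrogate)* Let $\nabla f$ be $L$-Lipschitz. Call the oracle on a $\delta$-net of $D$, and choose a function $\phi$ with $L$-Lipschitz gradient that fits the replies within their error bounds. The exact data of $\phi$ are consistent, and their gradient error is at most $2\theta+2L\delta$. The number of calls is exponential in $n$.

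We determine the best error that a deterministic filter can guarantee, in all dimensions and for arbitrary sequences of points, when its number of calls does not depend on $n$.

- If $\nabla f$ is $L$-Lipschitz and $R\ge\sigma/\theta$, the best error is
$$\big(4+o(1)\big)\,\theta\,\frac{\ln\kappa}{\ln\ln\kappa}\qquad\text{as }\ \kappa:=\frac{L\sigma}{\theta^2}\to\infty.\tag{2}$$
Thus errors need not accumulate with the number of points, but no multiple of $\theta$ independent of $\kappa$ can be guaranteed.
- If $f$ is convex and $G$-Lipschitz, and a bound on the parameter is prescribed, the best error is exactly $G$ for all $\sigma,\theta>0$. This is the error of the filter that ignores the oracle and always reports zero.

The second statement rules out, for the nonsmooth functions treated in [7], any useful general-purpose correction of this kind.

Most work on inexact information analyzes particular methods. See [3,10] for convex bundle methods, [12] for a nonconvex one, [4] for gradient methods and [1] for gradient sampling. Lower bounds for finding stationary points with biased derivatives are given in [14].

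The closest work to ours is by Kerger, Molinaro, Jiang and Basu [9], to whom the idea of correcting a first-order oracle online is due. For convex Lipschitz $f$ and $\theta=\sigma/(2R)$, they turn $T$ replies, without extra calls, into exact data of a convex function within $2\sigma T$ of $f$ [9, Thm. 3.1]. Their version for smooth convex functions also loses a factor of order $\sqrt{nT}$ in smoothness. These results control function values, whereas stationarity for the original problem calls for control of subgradients. Our upper bound gives such control for smooth nonconvex functions, uniformly in $T$ and $n$, at the cost of extra calls. Our lower bounds identify its limits.

The loss in (2) builds up over many scales. Arguments of this kind are known in gradient clock synchronization [5,11], where Fan and Lynch obtained a lower bound of the same $\log/\log\log$ shape. We also use the standard device of hiding information in random directions, as in [2], and the fact that slightly bending a segment changes its length only to second order, as in [8].

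Section 2 defines filters. Sections 3 and 4 state and analyze a filter attaining (2). Section 5 proves the two lower bounds, and Sect. 6 discusses their scope.

### 1.1 General notation and assumptions

Norms are Euclidean, $B_r(x)$ is a closed ball, $D=B_R(0)$, and $e_1$ is the first coordinate vector. We assume $\sigma,\theta>0$. A function on $\mathbb R^n$ is *$L$-smooth* if its gradient is $L$-Lipschitz. All objectives below are smooth or convex, so $\partial f$ has its usual meaning. The *slope* of a function $v$ along the oriented segment from $x$ to $y$ is $(v(y)-v(x))/|y-x|$.

We use one external result, the bound on spherical caps [15]. If $w$ is uniform on the unit sphere of a subspace of dimension $d$, and $z'$ is the projection of $z$ onto that subspace, then

$$\mathbb P\big(\langle w,z\rangle>a|z'|\big)\le\exp(-da^2/2)\qquad(a>0).\tag{3}$$

## 2 Notation for oracles and filters

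### 2.1 Available information

An oracle for $f$ is a map $x\mapsto(f_x,g_x)$ on $D$ such that

$$|f_x-f(x)|\le\sigma,\qquad g_x\in\partial f(x)+B_\theta(0).\tag{4}$$

A filter receives *requests* $x_1,x_2,\ldots\in D$, one at a time. After receiving $x_t$, it makes finitely many *calls* to the oracle, at points of $D$ of its choice. It then gives an *answer* $(\tilde f_t,\tilde g_t)\in\mathbb R\times\mathbb R^n$, which cannot be revised.

The filter knows $n,R,\sigma,\theta$ and the constant $L$ or $G$. Its rules are measurable and may use a random seed. Only calls are counted. We may assume that it answers, and respects its budget of calls, even on replies that fit no admissible function: it can stop and answer $(0,0)$.

### 2.2 Consistency and some basic relations

The answers are *$\eta$-consistent* if

$$\tilde f_s\ge\tilde f_t+\langle\tilde g_t,x_s-x_t\rangle-\frac\eta2|x_s-x_t|^2\qquad\text{for all }s,t,\tag{5}$$

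and *consistent* if this holds for some finite $\eta$. They are *$\Theta$-accurate* if

$$\tilde g_t\in\partial f(x_t)+B_\Theta(0)\qquad\text{for all }t.$$

Under (5), the value answered depends only on the point, and we denote it by $\tilde f(x)$. Moreover, for any $x$ and unit vector $u$, the function

$$\tau\mapsto\tilde f(x+\tau u)+\eta\tau^2/2\tag{6}$$

has a supporting line at every $\tau$ where it is defined. Hence it is the restriction of a convex function.

A sequence of requests *fills* a finite set $X\subset D$ if it contains $x+\tau(y-x)$ for all $x,y\in X$ and all rational $\tau\in[0,1]$.

**Lemma 3** *Let $f$ be smooth or convex, and let the requests fill $X$. If the answers are consistent and $\Theta$-accurate, then $\tilde f-f$ is $\Theta$-Lipschitz on $X$.*

*Proof* Let $x,y\in X$, $d=(y-x)/k$ and $z_i=x+id$. By (5) and accuracy, there are $p_i\in\partial f(z_i)$ with

$$\tilde f(z_{i+1})-\tilde f(z_i)\ge\langle p_i,d\rangle-\Theta|d|-\frac\eta2|d|^2.$$

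Sum over $0\le i<k$ and let $k\to\infty$. The Riemann sums $\sum_i\langle p_i,d\rangle$ tend to $f(y)-f(x)$. Therefore $\tilde f(y)-\tilde f(x)\ge f(y)-f(x)-\Theta|y-x|$. Exchanging $x$ and $y$ completes the proof. □

## 3 Algorithm statement

In Sects. 3 and 4, $f$ is $L$-smooth and $\kappa\ge4$. The filter fits a surrogate as in Example 2, but only on the span of the requests received so far. Successive surrogates disagree, and the filter reconciles them in $N$ rounds, from coarse scales to fine ones. A final step makes the result exactly consistent.

**Algorithm 4** (*Multiscale filter*)

**Step 0 (initialization)** Select an integer $N\ge1$ and $\lambda\ge5$ with $\lambda^N\ge6\kappa$. Set

$$\delta=\frac{\theta}{NL},\qquad\mu=2\theta\Big(1+\frac1N\Big),\qquad b=\frac{\theta^2}{L},\qquad K=\big(N+1+20\lambda\sqrt N\big)\mu,$$

$$\epsilon_j=6\sigma\lambda^{-j},\qquad\rho_j=\frac{\epsilon_{j+1}}{2\mu},\qquad\Lambda_0=0,\qquad\Lambda_{j+1}=\frac{5\epsilon_j}{\rho_j^2},$$

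$$W(y)=\sqrt{K^2|y|^2+b^2}-b+L|y|^2.$$

Perform Steps 1–4 for each request $x_t$.

**Step 1 (surrogate)** Let $P_t$ be the orthogonal projection onto $\operatorname{span}\{x_1,\ldots,x_t\}$, and let $D_t=P_tD\subset D$. Call the oracle on a maximal $\delta$-separated subset of $D_t$ containing $x_t$, and write $g_t=g_{x_t}$. Choose an $L$-smooth function $\phi_t$ for which all replies received so far satisfy (4). The function $f$ shows that one exists.

**Step 2 (reconciliation)** Define functions $H_t^0,\ldots,H_t^N$ on $D_t$, starting from $H_t^0=\phi_t$. Given $j$, $x\in D_t$ and $s<t$, let $I_s$ be the closed interval with

$$\text{center }\ H_s^j(P_sx)+\phi_t(x)-\phi_t(P_sx)\quad\text{and radius }\ \Lambda_{j+1}|x-P_sx|^2.$$

Obtain $H_t^{j+1}(x)$ by projecting the number $H_t^j(x)$ successively onto $I_{t-1},I_{t-2},\ldots,I_1$. Set $F_t=H_t^N(x_t)$.

**Step 3 (new piece)** Let $\mathcal T_t$ be the set of triples $(z,\alpha,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ such that, for all $s\le t$ and with $d_s=|z-x_s|$,

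$$|p-g_s|\le\theta+Ld_s,\qquad\alpha+\langle p,x_s-z\rangle\le F_s+b+Kd_s+\frac L2d_s^2.\tag{7}$$

Each triple defines a *piece* $q(x)=\alpha+\langle p,x-z\rangle-W(x-z)$. Let $q_t$ be a piece maximizing $q(x_t)$ over $\mathcal T_t$.

**Step 4 (answer)** Choose $s\le t$ maximizing $q_s(x_t)$. Answer $\tilde f_t=q_s(x_t)$ and $\tilde g_t=\nabla q_s(x_t)$. □

By comparison of volumes, request $t$ takes at most $(1+2R/\delta)^t$ calls. This number is independent of $n$ but exponential in $t$. The purpose of the algorithm is to show that the lower bound is sharp.

## 4 Accuracy properties

### 4.1 Relations between the values

Write $E_t=F_t-f(x_t)$.

**Lemma 5** *For all $s$ and $t$,*

$$|E_t|\le18\sigma,\qquad|E_s-E_t|\le K|x_s-x_t|+b.\tag{8}$$

*Proof* Let $s\le t$. Each of $f,\phi_s,\phi_t$ fits the replies on a $\delta$-net of $D_s$. So the difference of any two of them is Lipschitz on $D_s$ with constant $2\theta+2L\delta=\mu$. Also, $|\phi_t-f|\le2\sigma+\mu\delta\le3\sigma$ on $D_t$, because $\kappa\ge4$.

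Put $h_t^j=H_t^j-f$, $r_s(x)=|x-P_sx|$, $A=20\lambda\mu$ and $K_j=j\mu+A\sqrt j$. The parameters satisfy

$$\mu\rho_j\le\epsilon_j,\qquad(\Lambda_{j+1}-\Lambda_j)\rho_j^2\ge4\epsilon_j,\qquad2\Lambda_{j+1}\rho_j=A.\tag{9}$$

We prove by induction on $j$ that, for all $s\le t$,

(a) $|h_t^j(x)-h_s^j(P_sx)|\le\epsilon_j+\Lambda_jr_s(x)^2$ for $x\in D_t$;

(b) $H_t^j-\phi_t$ is $K_j$-Lipschitz on $D_t$.

Both hold for $j=0$. Assume that they hold for $j$.

The projection of $y$ onto $[a,a']$ is $\min\{a',\max\{a,y\}\}$. Hence a sequence of such projections is *stable*: its outcome changes by at most the largest change in the starting value and the endpoints.

*Distant subspaces can be skipped.* Fix $x\in D_t$ and subtract $f(x)$ from all numbers in Step 2. The starting value becomes $y=h_t^j(x)$. The center of interval $s$ becomes $h_s^j(P_sx)+\xi_s$, where

$$\xi_s=(\phi_t-f)(x)-(\phi_t-f)(P_sx),\qquad|\xi_s|\le\mu r_s(x).$$

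Let $\tau=r_s(x)/\rho_j$. By (a) and (9), the distance from this center to $y$, minus the radius, is at most $\epsilon_j(1+\tau-4\tau^2)$. This quantity never exceeds $2\epsilon_j$, and it is at most $-2\epsilon_j$ if $\tau\ge1$.

Thus every interval meets $Z=[y-2\epsilon_j,y+2\epsilon_j]$, so the successive projections stay in $Z$. In particular,

$$|h_t^{j+1}(x)-h_t^j(x)|\le2\epsilon_j.\tag{10}$$

Intervals with $r_s(x)\ge\rho_j$ contain $Z$, so any of them can be skipped.

*Proof of (a).* Let $\hat h_t(x)$ be the outcome when every $\xi_s$ is replaced by zero. The same intervals can be skipped, so stability gives

$$|h_t^{j+1}(x)-\hat h_t(x)|\le\mu\rho_j=\epsilon_{j+1}/2.\tag{11}$$

For $s<t$, compare the computations of $\hat h_t(x)$ and $\hat h_s(P_sx)$. After the projection with index $s$, the first is within $\Lambda_{j+1}r_s(x)^2$ of $h_s^j(P_sx)$, which is the starting value of the second. For $i<s$ we have

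$$P_iP_sx=P_ix,\qquad r_i(x)^2=r_i(P_sx)^2+r_s(x)^2.$$

So the remaining intervals have equal centers, and their radii differ by $\Lambda_{j+1}r_s(x)^2$. By stability, $|\hat h_t(x)-\hat h_s(P_sx)|\le\Lambda_{j+1}r_s(x)^2$. Two applications of (11) give (a) for $j+1$.

*Proof of (b).* Now subtract $\phi_t(x)$ in Step 2. The endpoints become

$$(H_s^j-\phi_t)(P_sx)\pm\Lambda_{j+1}r_s(x)^2,$$

and $H_s^j-\phi_t$ is $(K_j+\mu)$-Lipschitz on $D_s$. Take $x,x'\in D_t$ with $d=|x-x'|$, and skip the indices for which $r_s\ge\rho_j$ at both points. For the others, $r_s\le\rho_j+d$ at both points, and corresponding endpoints differ by at most

$$(K_j+\mu)\,|P_s(x-x')|+(A+2\Lambda_{j+1}d)\,|(\mathrm{Id}-P_s)(x-x')|\le d\sqrt{(K_j+\mu)^2+(A+2\Lambda_{j+1}d)^2}.$$

The starting values differ by at most $K_jd$, so by stability the outcomes obey the displayed bound. Subdividing segments, we see that $H_t^{j+1}-\phi_t$ has Lipschitz constant at most $\sqrt{(K_j+\mu)^2+A^2}\le K_{j+1}$. This completes the induction.

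By (10), $|E_t|\le3\sigma+2\sum_j\epsilon_j\le18\sigma$. By (b), $h_t^N$ is Lipschitz on $D_t$ with constant $K_N+\mu=K$. For $s\le t$, (a) gives $|h_t^N(x_s)-E_s|\le\epsilon_N\le b$. This proves (8). □

### 4.2 Consistency and accuracy of the answers

**Theorem 6** (Upper bound for smooth functions) *Let $f$ be $L$-smooth and $\kappa\ge4$. For every oracle and every sequence of requests, Algorithm 4 is well defined. Its answers are $\eta$-consistent and $\Theta$-accurate, with*

$$\eta=L\Big(2+\frac{K^2}{\theta^2}\Big),\qquad\Theta=K+14\sqrt{K\theta},\qquad|\tilde f_t-f(x_t)|\le18\sigma+\frac{5K\theta}{L}.$$

*The parameters $N,\lambda$ can be chosen, depending only on $\kappa$, so that $\Theta$ is given by (2). For large $\kappa$, we then have $\eta\le L\ln^2\kappa$ and value errors at most $19\sigma$.*

*Proof* We repeatedly use $W(y)\ge K|y|-b+L|y|^2$.

By (8) and smoothness, $(x_t,F_t,\nabla f(x_t))\in\mathcal T_t$. Its piece has value $F_t$ at $x_t$. By (7), every piece from $\mathcal T_t$ satisfies

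$$q(x_t)\le F_t+2b-\frac L2|z-x_t|^2.$$

Hence the triples with $q(x_t)\ge F_t$ form a nonempty compact set. So $q_t$ exists, and it satisfies

$$q_t(x_t)\ge F_t,\qquad|z-x_t|\le2\theta/L,\qquad|p-\nabla f(z)|\le6\theta.\tag{12}$$

If $s>t$, then $\mathcal T_s\subset\mathcal T_t$, so $q_s(x_t)\le q_t(x_t)$. Therefore $\tilde f_t\ge q_s(x_t)$ for *all* $s$ and $t$. Since $\nabla^2W\preceq(K^2/b+2L)\,\mathrm{Id}=\eta\,\mathrm{Id}$, the piece $q$ used in answer $t$ satisfies

$$\tilde f_s\ge q(x_s)\ge q(x_t)+\langle\nabla q(x_t),x_s-x_t\rangle-\frac\eta2|x_s-x_t|^2.$$

This is (5).

Now let $q_s$, with triple $(z,\alpha,p)$, be the piece used in answer $t$. Put $d=|z-x_s|\le2\theta/L$ and $r=|x_t-z|$. From (7), (8), (12) and smoothness,

$$\begin{aligned}
\alpha-f(z)&\le E_s+b+(K+6\theta)d+Ld^2,\\
E_s&\le E_t+b+K(r+d),\\
q_s(x_t)-f(x_t)&\le\alpha-f(z)+b+(6\theta-K)r-\tfrac L2r^2.
\end{aligned}$$

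Adding these inequalities, and using $\tilde f_t\ge F_t$, gives

$$0\le L(\tilde f_t-F_t)\le4K\theta+37\theta^2-\tfrac12(Lr-6\theta)^2.$$

As $K\ge37\theta$, this yields the bound on the values, and also $Lr\le6\theta+\sqrt{10K\theta}$. Since $|\nabla W(y)|\le K+2L|y|$, we obtain

$$|\tilde g_t-\nabla f(x_t)|\le K+6\theta+3Lr\le K+14\sqrt{K\theta}.$$

Finally, take $\lambda=\sqrt N/\ln N$, with $N\ge2$ the least integer that meets the conditions of Step 0. Then $N=(2+o(1))\ln\kappa/\ln\ln\kappa$ and $K=(2+o(1))N\theta$. The remaining assertions follow. □

## 5 Lower bounds

Neither lower bound requires the filter to answer accurate function values. In both, the function, the oracle and the requests are fixed before the filter draws its seed.

### 5.1 Smooth functions

**Theorem 7** (Lower bound for smooth functions) *For every $c\in(0,4)$ and $\varepsilon>0$ there is $\kappa_0$ with the following property. Suppose that*

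$$\kappa\ge\kappa_0,\qquad R\ge\sigma/\theta,\qquad n\ge(LR/\theta)^3.$$

*Let a filter make at most $\exp\big(n\theta^2/(LR)^2\big)$ calls during its first $\lceil\ln^2\kappa\rceil$ requests, and put $\Theta=c\,\theta\ln\kappa/\ln\ln\kappa$. Then there are an $L$-smooth function, an oracle and a sequence of requests for which the answers are consistent and $\Theta$-accurate with probability at most $c/4+\varepsilon$.*

Taking $\varepsilon<1-c/4$ shows that a deterministic filter fails on some instance. Together with Theorem 6, this establishes (2).

*Proof* We construct a random instance, independent of the seed, and bound the overall probability of success. Averaging then gives a fixed instance.

*Parameters.* For a large integer $N$, to be specified, set

$$\nu=\ln N\ge3,\qquad M=2\lceil\nu^3\sqrt N\rceil,\qquad\omega=\arcsin\frac1{\sqrt{\nu N}},$$

$$\theta'=\frac{\theta}{1+4/\nu},\qquad\ell_0=\frac{\sigma}{2\theta},\qquad\ell_j=\frac{\ell_{j-1}}{M\cos\omega}.$$

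Let $w_1,\ldots,w_N$ be a uniformly random orthonormal system in $e_1^\perp$.

*The requests.* Let $J_0$ be the segment with endpoints $\pm\ell_0e_1/2$, oriented by a fair coin. Given the oriented segment $J_{j-1}$, erect on it an isosceles triangle with base angles $\omega$ and apex in the direction $w_j$. Its two equal sides form a path from the start of $J_{j-1}$ to its end, which we call *tent $j$*.

Divide the tent into $M$ oriented *cells* of length $\ell_j$, whose endpoints are its *vertices*. Let $J_j$ be the cell with an independent, uniformly random index. Denote its unit direction by $u_j$ and its midpoint by $\bar x_j$. Then $\langle u_j,u_{j-1}\rangle=\cos\omega$.

Tent $j$ lies in $\operatorname{span}\{e_1,w_1,\ldots,w_j\}$, within $\ell_{j-1}/2$ of $J_{j-1}$. As $\ell_j\le\ell_{j-1}/2$, all tents lie in $B_{3\ell_0/2}(0)\subset D$.

In stage $0$, request $-\ell_0e_1/2$ and then $\ell_0e_1/2$. In stage $j=1,\ldots,N$, request the interior vertices of tent $j$ in order. Afterwards, fill the set of points requested in these stages.

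*The function.* Call a cell of tent $j$ *high* if its midpoint has $w_j$-coordinate at least $(\nu+1)\ell_j$. For the $i$th cell from either end, with $i\le M/2$, that coordinate is $(i-\frac12)\ell_j\sin\omega$. So the number of cells that are not high is at most

$$2(\nu+2)/\sin\omega\le2\nu^2\sqrt N\le M/\nu.\tag{13}$$

Fix two $\mathcal C^2$ functions with bounded second derivatives:

- $\zeta:\mathbb R\to[-1,1]$, with $0\le\zeta'\le1$ and $\zeta(a)=a$ for $|a|\le\frac12$;
- $\chi:\mathbb R\to[0,1]$, with $|\chi'|\le2$, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$.

If $J_j$ is high, set

$$f_j(x)=-2\theta'\ell_j\;\zeta\Big(\frac{\langle u_{j-1},x-\bar x_j\rangle}{\ell_j}\Big)\,\chi\Big(\frac{|x-\bar x_j|}{\nu\ell_j}\Big).$$

Its slope along $J_j$ is $-2\theta'\cos\omega$. Its gradient is $-2\theta'\zeta'\chi\,u_{j-1}$ plus a vector of norm at most $4\theta'/\nu$. If $J_j$ is not high, set $f_j=0$. In either case,

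$$|f_j|\le\sigma,\qquad|\nabla f_j+\theta'u_{j-1}|\le\theta,\qquad|\nabla f_j|\le2\theta,\tag{14}$$

and both $f_j$ and $\nabla f_j$ vanish where $\langle w_j,x\rangle\le\ell_j$.

We also have $\|\nabla^2f_j\|\le C\theta/\ell_j$, where $C\ge1$ depends only on $\zeta$ and $\chi$. Let $N$ be the largest integer with $4CM^N\le\kappa$. Since $\ln M=(\frac12+o(1))\ln N$,

$$N=(2+o(1))\frac{\ln\kappa}{\ln\ln\kappa},\qquad\ell_N\ge\ell_0M^{-N}\ge\frac{2C\theta}{L}.\tag{15}$$

Thus $f=\sum_{j=1}^Nf_j$ satisfies $\|\nabla^2f\|\le2C\theta/\ell_N\le L$. For large $\kappa$, the stages contain $2+N(M-1)\le\ln^2\kappa$ requests.

*The oracle.* Given $x$, let $m$ be the largest index with $\langle w_m,x\rangle>\ell_m$. If there is none, reply $(0,0)$, which is exact. Otherwise, reply

$$f_x=\sum_{i<m}f_i(x),\qquad g_x=\sum_{i<m}\nabla f_i(x)-\theta'u_{m-1}.$$

The terms of $f$ with $i>m$ vanish at $x$ together with their gradients, so (14) gives (4).

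*An ideal run.* Consider a run of stages $0,\ldots,N$ in which, during stage $j$, the oracle looks for $m$ only among the indices at most $j$. Up to the end of stage $j$, this run is determined by the seed, $w_1,\ldots,w_j$ and $J_0,\ldots,J_{j-1}$. Conditionally on these, each $w_i$ with $i>j$ is uniform on the sphere of a subspace of dimension at least $n-N$.

The real and ideal runs agree through stage $N$ unless some call $z$ in some ideal stage $j$ has $\langle w_i,z\rangle>\ell_i$ for an $i>j$. Put $a=\theta^2/(LR)^2$. The hypotheses give $a\le\kappa^{-2}$ and $an\ge\kappa$. By (3), (15) and $|z|\le R$, the runs disagree with probability at most

$$N\exp(an)\exp\big(-2a(n-N)\big)\le N\exp(1-\kappa)=o(1).\tag{16}$$

*The drift of the error.* We now work in the ideal run. Let $Y_j$ be the slope of $\tilde f-\sum_{i\le j}f_i$ along $J_j$. For $j\ge1$, define $v_j=\tilde f-\sum_{i<j}f_i$ on the vertices of tent $j$.

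Let $\mathcal F_{j-1}$ be the σ-algebra generated by the seed, all the $w_i$, and $J_0,\ldots,J_{j-1}$. It determines $v_j$, and given $\mathcal F_{j-1}$ the cell $J_j$ is uniform. The increments of $v_j$ along the $M$ cells add up to $\ell_{j-1}Y_{j-1}$, so their mean slope is $Y_{j-1}\cos\omega$. Subtracting $f_j$ adds $2\theta'\cos\omega$ to the slope whenever $J_j$ is high. By (13),

$$\mathbb E[Y_j\mid\mathcal F_{j-1}]\ge Y_{j-1}\cos\omega+\Delta,\qquad\Delta:=2\theta'(1-1/\nu)\cos\omega=(2-o(1))\theta.\tag{17}$$

Let $A_0=\{|Y_0|\le\Theta\}$. Let $A_j$ be the event that $A_{j-1}$ occurs and all $M$ slopes of $v_j$ have absolute value at most $\Theta+2\theta$. Then $A_j\in\mathcal F_{j-1}$ for $j\ge1$, and $|Y_j|\le\Theta+4\theta$ on $A_j$. The sum

$$S=Y_0\mathbf 1_{A_0}+\sum_{j=1}^N(Y_j-Y_{j-1})\mathbf 1_{A_j}$$

telescopes, so $S\le\Theta+4\theta$. Its first term has mean zero, because stage $0$ does not depend on the orientation of $J_0$. Using (17) and $1-\cos\omega\le1/(\nu N)$, we get

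$$\mathbb ES\ge N\Delta\,\mathbb P(A_N)-(\Theta+4\theta)/\nu.$$

By (15), it follows that

$$\mathbb P(A_N)\le\frac{(1+1/\nu)(\Theta+4\theta)}{N\Delta}=\frac c4+o(1).\tag{18}$$

Suppose that the two runs agree and the real answers are consistent and $\Theta$-accurate. On tent $j$ we have $v_j=(\tilde f-f)+f_j$. Lemma 3 and (14) then show that $A_N$ occurs. The assertion follows from (16) and (18). □

*Remark 1 (The constant 4)* In both Theorems 6 and 7, each scale costs about $2\theta$, and consecutive scales differ by a factor $N^{1/2+o(1)}$. The square root comes from Pythagoras' theorem. It leaves room for about $2\ln\kappa/\ln\ln\kappa$ scales between $\sigma/\theta$ and $\theta/L$.

### 5.2 Nonsmooth functions

Without smoothness, the oracle can conceal a small kink. The filter must commit to values along a line before it knows where on that line the kink lies. Consistency then prevents it from reproducing a large kink nearby.

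**Theorem 8** (Lower bound for nonsmooth convex functions) *Let $0\le\Theta<G$ and $\theta,\varepsilon>0$. There are $c>0$ and integers $T,n_0$, depending only on these numbers, such that the following holds for all $\sigma,R>0$, $\eta\ge0$ and $n\ge n_0$.*

*Let a filter make at most $\exp(cn)$ calls during its first $T$ requests. Then there are a convex $G$-Lipschitz function, an oracle and a sequence of requests for which the answers are $\eta$-consistent and $\Theta$-accurate with probability at most $\varepsilon$.*

The threshold $G$ is exact: the constant answer $(0,0)$ is $0$-consistent and $G$-accurate.

*Proof* Set

$$G'=\frac{G+\Theta}2,\qquad\vartheta=\min\Big\{\theta,\frac{G-G'}5\Big\},\qquad\beta=\vartheta\Big(1-\frac\Theta{G'}\Big),\qquad M=\Big\lceil\frac{20G}{\beta\varepsilon}\Big\rceil,$$

and $T=M+2$, $c=\vartheta^2/(16G^2)$. Choose $h>0$ with $M\eta h\le\beta/4$, $\vartheta Mh\le\sigma$ and $(M+3)h\le R$. Put $r=\beta h/(64G)$ and $r'=\vartheta r/(2G')$, so that $r'<r<h$.

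*The instance.* Let $k$ be uniform in $\{1,\ldots,M\}$ and put $\bar x=khe_1$. Independently, let $w,w'$ be a uniformly random orthonormal pair in $e_1^\perp$. Define

$$f(x)=\max\Big\{\vartheta|x-\bar x|,\ \ 4\vartheta\langle w,x\rangle+\Big|G'\langle w',x\rangle+\frac\vartheta2\langle e_1,x-\bar x\rangle\Big|\Big\}.\tag{19}$$

This function is convex, with Lipschitz constant at most $G'+5\vartheta\le G$.

Where the first term attains the maximum, the oracle replies $(\vartheta|x|,0)$. This satisfies (4), since $\vartheta|\bar x|\le\sigma$ and $f$ has a subgradient of norm at most $\vartheta$ there. Elsewhere the oracle is exact.

The first $T$ requests are $ihe_1$ for $0\le i\le M+1$. The next ones are

$$y_\pm(\tau)=\bar x+rw\pm r'w'+\tau e_1,\qquad\tau\in\{-h,-r,0,r,h\}.$$

The remaining requests fill the set $X\subset D$ of all these points.

*An ideal run.* Let every call $z$ during the first $T$ requests receive the reply $(\vartheta|z|,0)$. This run depends only on the seed. Write $z'$ for the projection of $z$ onto $e_1^\perp$, so that $|z'|\le|z-\bar x|$. If $|\langle w,z\rangle|$ and $|\langle w',z\rangle|$ are both at most $\vartheta|z'|/(2G)$, then the first term attains the maximum in (19). By (3), the real and ideal runs disagree with probability at most

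$$4\exp(cn)\exp\big(-2c(n-1)\big).$$

This is at most $\varepsilon/2$ for $n\ge n_0$, with a suitable $n_0$.

*Consequences of success.* Suppose that the answers are $\eta$-consistent and $\Theta$-accurate. Let $S_i$ be the slope of $\tilde f$ from $ihe_1$ to $(i+1)he_1$. By Lemma 3, $\tilde f$ is $2G$-Lipschitz on $X$. Together with the convexity of (6), this gives

$$|S_i|\le2G\quad(0\le i\le M),\qquad S_i-S_{i-1}\ge-\eta h\quad(1\le i\le M).\tag{20}$$

We claim that also

$$S_k-S_{k-1}\ge\beta/2.\tag{21}$$

At the four points with $\tau=\pm r$, the first term of (19) is at most $\sqrt3\,\vartheta r$. The second term gives

$$f(y_+(r))=f(y_-(-r))=5\vartheta r,\qquad f(y_-(r))=f(y_+(-r))=4\vartheta r.$$

Since $|y_+(\tau)-y_-(\tau)|=\vartheta r/G'$, Lemma 3 yields

$$\tilde f(y_+(r))-\tilde f(y_-(r))\ge\beta r,\qquad\tilde f(y_-(-r))-\tilde f(y_+(-r))\ge\beta r.$$

Let $s_\pm[a,a']$ denote the slope of $\tilde f$ from $y_\pm(a)$ to $y_\pm(a')$. Adding the last two inequalities gives $s_+[-r,r]-s_-[-r,r]\ge\beta$. By the convexity of (6),

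$$s_+[0,h]\ge s_+[-r,r]-\eta h/2,\qquad s_-[-h,0]\le s_-[-r,r]+\eta h/2.$$

Each $y_\pm(\tau)$ is within $2r$ of $\bar x+\tau e_1$. Hence $s_+[0,h]$ and $s_-[-h,0]$ differ from $S_k$ and $S_{k-1}$, respectively, by at most $8Gr/h=\beta/8$. Altogether, $S_k-S_{k-1}\ge\beta-\eta h-\beta/4$, which proves (21).

*Counting.* Under (20), the numbers $S_i-S_{i-1}+\eta h$ are nonnegative, and their sum is at most $4G+M\eta h\le5G$. So at most $10G/\beta$ indices can satisfy (21). In the ideal run, the slopes $S_i$ are independent of $k$. There, (20) and (21) hold together with probability at most $10G/(\beta M)\le\varepsilon/2$.

The overall probability of success is therefore at most $\varepsilon$, and averaging gives a fixed instance. □

## 6 Putting the results in perspective

### 6.1 Consequences for the redistributed bundle method

Suppose that the method of [7] starts in $D$, receives $\eta$-consistent answers, and chooses $\eta^k$ with equality in its rule [7, (9)]. By (5), $\eta^k\le\eta+\gamma$, where $\gamma$ is the safeguard in that rule.

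For $L$-smooth $f$ and known error bounds, Algorithm 4 therefore removes the boundedness hypothesis from [7, Thms. 6 and 7]. Their other hypotheses remain, and the stationarity radius $\theta$ becomes (2). Theorem 7 shows that, for $R\ge\sigma/\theta$, no deterministic filter with a dimension-independent budget supplies an asymptotically smaller error bound.

For nonsmooth $f$ and a prescribed $\eta$, Theorem 8 leaves only the radius $G$, which every point satisfies. It also shows that, in high dimension, the convex correction of [9] cannot be strengthened to keep each subgradient near $\partial f$ at the requested point.

### 6.2 Scope of the lower bounds

The lower bounds concern filters that serve every sequence of requests. Our sequences are not generated by the bundle method, and (5) involves all pairs of points, while $\eta^k$ involves only the current center and bundle. The bounds thus do not limit methods that handle errors internally. For example, with exact values, Noll's method [12] reaches a radius linear in $\theta$; see [7, Sect. 5.2].

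Theorem 7 allows any finite $\eta$, even one that depends on the instance. In Theorem 8, $\eta$ is arbitrary but is fixed before the function is chosen. Theorem 8 also uses the error model of [7], in which subgradients are compared at the same point. It makes no claim about subgradients taken at nearby points.

We do not know whether (2) can be attained with a number of calls that is polynomial in the number of requests and independent of the dimension.
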